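# Among affine symmetry models, only the elliptical one escapes the curse of dimensionality for statistical query estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider densities on $\mathbb R^d$ which, after an unknown affine transformation, are invariant under a given closed group $G$ of orthogonal matrices. The model is elliptical exactly when $G$ is transitive on the unit sphere. We study statistical query estimators, which use the data only through approximate averages, over a class of densities with $p\ge2$ derivatives and bounded location and scale. In the elliptical case, $L^1$-error $\varepsilon$ has a cost polynomial in $d$ and $1/\varepsilon$. For every other group, for small $\varepsilon$ and for $d$ large in terms of $\varepsilon$ and $p$, the optimal cost is $d^{\Theta(\varepsilon^{-2/p})}$, with constants independent of $G$. This exponent has the same order as in the absence of symmetry. A second lower bound holds for all $d\ge3$. The proofs rest on a theorem about groups: every closed non-transitive subgroup of $O(d)$, $d\ge3$, has a non-constant invariant harmonic polynomial whose degree is bounded by an absolute constant.

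*AMS subject classifications:* 62G07; 62H12; 68Q17; 22E47

*Keywords:* Elliptical distributions; Curse of dimensionality; Statistical queries; Invariant polynomials

## 1. Introduction

Elliptical symmetry reduces density estimation in $d$ dimensions to a problem with one variable. Following Stute and Werner [21], Liebscher [17] showed that this remains true when the mean and the covariance matrix are both unknown. His estimator standardizes the data and smooths the transformed radii. Away from the mean it attains the univariate rate. Related estimators were studied in [2,23].

Ellipticity is a strong assumption, and one would like to obtain the same benefit from a weaker symmetry. Let $G$ be a closed subgroup of the orthogonal group $O(d)$, and consider the densities

$$f(x)=|\det A|^{-1}g(A^{-1}(x-\mu)),\qquad g(\gamma z)=g(z)\quad(\gamma\in G),\tag{1.1}$$

where $\mu$, $A$ and $g$ are unknown. Every affine symmetry of a density with finite second moments has this form, since it becomes orthogonal after standardization. We call $G$ *transitive* if it is transitive on the unit sphere. In that case (1.1) is the elliptical model. Other groups give affine images of block-spherical, exchangeable or spherical matrix distributions (cf. [8]).

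In terms of sample size, many symmetries are useful. For a known group action on a compact manifold, the rates are governed by the dimension of the orbit space (Tahmasebi and Jegelka [22]). Christie and Aston [3] obtained such rates in regression with an unknown group, by searching over subgroups. Algorithms for invariant regression and symmetry discovery are studied in [20]. However, the covariance matrix determines $A$ in (1.1) only up to an orthogonal factor. The estimator of [17] is simple because a spherical $g$ makes this factor irrelevant.

We show that no other symmetry allows a comparable procedure, among estimators computed from approximate averages. These are the statistical query estimators of [9,13]. On a class of smooth densities, their optimal cost is polynomial in the elliptical case. For every non-transitive $G$, at a small fixed error and in high dimension, the logarithm of the cost is within a constant factor of its value for the model with no symmetry. The lower bounds use no unproved hypothesis, but they concern this class of estimators only.

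The closest lower bounds are those of Diakonikolas, Kane and Stewart [7], for a density that is non-normal in one hidden direction, and their extensions to a hidden subspace of small dimension $k$ [6]. They correspond to $G=O(d-k)$. We take from [7] the comparison of a randomly rotated density with the normal one, and from [4,6] the duality with $L^1$-approximation by polynomials. Harmonic analysis on $O(d)$ is used for multi-index models in [16]. Hidden subspaces are of no help for an irreducible group, because its non-constant invariant functions depend on every direction. The task is to construct hard densities for an arbitrary group, with constants that depend neither on the group nor on $d$.

For this purpose we prove that every closed non-transitive group in dimension $d\ge3$ has a non-constant harmonic invariant of absolutely bounded degree. Finite groups without harmonic invariants of low degree were studied by Bannai [1] in connection with spherical designs. For groups commuting with a complex structure, the question is closely related to the reducibility of symmetric powers, treated by Guralnick and Tiep [12]. We know of no dimension-free bound in the general real case. Our bound strengthens the diameter gap theorem of Gorodski, Lange, Lytchak and Mendes [10], whose division into two cases we follow.

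Section 2 describes the estimators. The results are stated in Section 3 and proved in Section 4.

## 2. Estimators

Let $X$ have the density $f$. A *query* is a measurable function $h:\mathbb R^d\to[-1,1]$. An *answer with tolerance* $\tau\in(0,1]$ is any number within $\tau$ of $\mathbb Eh(X)$. A *statistical query estimator* asks at most $N$ queries, each of which may depend on earlier answers and on auxiliary randomness. It then returns an integrable function $\hat f$. No restriction is placed on its other computations.

An average over about $\tau^{-2}$ observations provides one answer, so we call $N/\tau^2$ the *cost*. For a set $\mathcal M$ of densities, $\operatorname{cost}(\varepsilon,\mathcal M)$ is the infimum of the costs of all estimators such that

$$\mathbb P\{\|\hat f-f\|_1\le\varepsilon\}\ge2/3\tag{2.1}$$

for every $f\in\mathcal M$ and every admissible way of answering. Moment and series estimators are computed from averages in this manner, as are gradient methods for M-estimation. So is the estimator of [17], when it is based on sample moments and evaluated on a grid.

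An unbounded function $h$ is handled *at level* $M$: we truncate it to $[-M,M]$, query the truncation divided by $M$, and multiply the answer by $M$. The result differs from $\mathbb Eh(X)$ by at most

$$M\tau+M^{-1}\mathbb Eh(X)^2.\tag{2.2}$$

For the upper bounds we use a series version of the plug-in scheme of [17]. Let $\varphi$ be the standard normal density on $\mathbb R^d$. Let $e_1,\dots,e_D$ be an orthonormal basis in $L^2(\varphi)$ of the polynomials of degree at most $\ell$. If $G$ is transitive, we use only polynomials in $|z|^2$.

First estimate all $\mathbb EX_i$ and $\mathbb EX_iX_j$, $i\le j$, at level $\tau^{-1/2}$. This gives estimators $\hat\mu$ and $\hat\Sigma$ of the mean and the covariance matrix. If $\hat\Sigma$ is not positive definite, replace it by $I$. Next estimate $\mathbb Ee_k(\hat\Sigma^{-1/2}(X-\hat\mu))$ at level $d^{-1}\tau^{-1/4}$, and call the result $\hat c_k$. Finally put

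$$\hat g=\varphi\sum_{k=1}^D\hat c_ke_k,\qquad \hat f(x)=\det(\hat\Sigma)^{-1/2}\,\hat g(\hat\Sigma^{-1/2}(x-\hat\mu)).\tag{2.3}$$

## 3. Properties of the density estimators

Throughout, $d\ge3$, $p\ge2$ is an integer, and $G$ is a closed subgroup of $O(d)$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm.

**Condition $\mathscr S(p)$.** The density $g$ has mean $0$ and covariance matrix $I$. Moreover $g=\varphi\,(1+\psi)$, where $\psi$ has $p$ continuous derivatives and

$$\sup_z|\nabla^k\psi(z)|\le1/8\qquad\text{for }k=0,\dots,p.$$

Let $\mathcal M_p(G)$ consist of the densities (1.1) such that $g$ satisfies $\mathscr S(p)$, $|\mu|\le1$, and the singular values of $A$ lie in $[1/2,2]$. The estimator may depend on $G$. The model without symmetry is $\mathcal M_p=\mathcal M_p(\{I\})$.

Such a $g$ is log-concave and lies between $\frac78\varphi$ and $\frac98\varphi$. The narrowness of the class strengthens the lower bounds, which pass to every larger model.

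**Theorem 3.1.** *There are constants $c_1,C_1,\varepsilon_0>0$, depending only on $p$, such that the following holds for $0<\varepsilon\le\varepsilon_0$.*

(a) *If $G$ is transitive, then $\operatorname{cost}(\varepsilon,\mathcal M_p(G))\le C_1d^{10}\varepsilon^{-13}$.*

(b) *There is a number $d_0(\varepsilon,p)$ such that, for all $d\ge d_0(\varepsilon,p)$ and every non-transitive $G$,*

$$d^{\,c_1\varepsilon^{-2/p}}\le\operatorname{cost}(\varepsilon,\mathcal M_p(G))\le\operatorname{cost}(\varepsilon,\mathcal M_p)\le d^{\,C_1\varepsilon^{-2/p}}.$$

*The upper bounds are attained by (2.3) and hold for all $d\ge3$. The lower bound holds even if the mean and the covariance matrix are known to be $0$ and $I$.*

Consider a sequence of groups $G_d\subset O(d)$. By the theorem, the cost is bounded by $C(\varepsilon)d^a$, with $a$ independent of $\varepsilon$, if and only if the model is elliptical for all large $d$. The powers in (a) have not been optimized, and the proof gives no explicit value of $d_0$. The next bound holds in every dimension $d\ge3$.

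**Theorem 3.2.** *There is a constant $c_2>0$, depending only on $p$, such that for every non-transitive $G$, every integer $\ell\ge2$ and $0<\varepsilon\le c_2\ell^{-p}$,*

$$\operatorname{cost}(\varepsilon,\mathcal M_p(G))\ge c_2\,\varepsilon^{-2}\binom{\ell+d-2}{\ell}.$$

Taking $\ell=d$ shows that the error $c_2d^{-p}$ has a cost exponential in $d$. For fixed $d$ and $\varepsilon\to0$, the cost is at least of order $\varepsilon^{-2-(d-2)/p}$. This is the familiar sample size for unrestricted density estimation in $d-2$ dimensions, although $g$ may depend on only two radii.

For many groups the obstacle is computational and not statistical. A standard covering argument shows this. Let $D_G(\ell)$ be the dimension of the space of $G$-invariant polynomials of degree at most $\ell$.

**Proposition 3.3.** *There is a constant $C_2$, depending only on $p$, with the following property. For $0<\varepsilon\le1/2$ and $\ell=\lceil C_2\varepsilon^{-2/p}\rceil$, some estimator with full access to*

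$$\lceil C_2\,\varepsilon^{-2}(D_G(\ell)+d^2)\ln(d/\varepsilon)\rceil$$

*independent observations satisfies (2.1) on $\mathcal M_p(G)$.*

**Example.** For $G=O(k)\times O(d-k)$ with $0<k<d$, we have $D_G(\ell)\le(\ell+1)^2$. For the group of coordinate permutations, $D_G(\ell)\le2^\ell$. In both models $O(d^2\ln d)$ observations suffice for any fixed error. Statistical query estimators need a power of $d$ whose exponent tends to infinity as the error decreases.

The uniformity in $G$ comes from the following result. Its proof uses the classification of finite simple groups.

**Theorem 3.4.** *There is an absolute constant $t_0$ such that, for every $d\ge3$, every closed non-transitive subgroup of $O(d)$ leaves invariant a non-zero homogeneous harmonic polynomial of some degree $j$ with $1\le j\le t_0$.*

Equivalently, a closed group is transitive as soon as all its orbits have the same moments as the uniform distribution up to order $t_0$. Cyclic groups show that $d=2$ must be excluded, and the reflection group $H_4$ shows that $t_0\ge12$.

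By Bernstein's inequality, a zero of the invariant on the unit sphere and a maximum point of its modulus are at an angle of at least $1/t_0$. Hence the quotient of the sphere by $G$ has diameter at least $1/t_0$, which is the main theorem of [10]. Our proof uses only the earlier, dimension-dependent diameter bound of Greenwald [11].

## 4. Proofs

The letters $c,C$ denote positive constants which may change from line to line. They are absolute unless a subscript indicates otherwise.

Let $\sigma$ be the uniform distribution on the unit sphere $\mathbb S$. Norms of functions on $\mathbb S$ refer to $\sigma$, and integrals over groups refer to Haar probability measure. Let $\mathcal H_j$ be the space of real homogeneous harmonic polynomials of degree $j$. On $\mathbb S$, the polynomials of degree at most $\ell$ form the orthogonal sum $\mathcal P_\ell=\bigoplus_{j\le\ell}\mathcal H_j$. The spaces $\mathcal H_j$ are absolutely irreducible, pairwise inequivalent $O(d)$-modules, and $\dim\mathcal H_j\ge\binom{j+d-2}{j}$.

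Let $\xi,\xi'$ be independent standard normal vectors in $\mathbb R^d$. A polynomial $P$ of degree at most $j$ satisfies the hypercontractive inequality (see [18])

$$\mathbb E|P(\xi)|^k\le(k-1)^{jk/2}\,(\mathbb EP(\xi)^2)^{k/2}\qquad(k\ge2).\tag{4.1}$$

We begin with Theorem 3.4. Call $G$ *$m$-homogeneous* if every invariant polynomial of degree at most $m$ is constant on $\mathbb S$. In that case

$$\int_GP(\gamma x)\,d\gamma=\int P\,d\sigma\qquad(x\in\mathbb S,\ \deg P\le m).\tag{4.2}$$

If $G$ is not $m$-homogeneous, the harmonic decomposition gives a non-zero invariant in some $\mathcal H_j$ with $1\le j\le m$.

A group of matrices is called *small* if its real linear span has dimension at most $4$. Irreducibility refers to $\mathbb R^d$ unless stated otherwise. The span of an irreducible group has dimension at least $d$, and a $2$-homogeneous group is irreducible. The first lemma is an analogue of [10, Lemma 13].

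**Lemma 4.1.** *If $G$ is $4$-homogeneous, then every closed normal subgroup $H$ is irreducible or small.*

**Proof.** Put $E(x)=\int_H(\gamma x)(\gamma x)^T\,d\gamma$. For $x\in\mathbb S$ this matrix is positive semidefinite, has trace $1$ and commutes with $H$. The quartic $\operatorname{tr}E(x)^2$ is $G$-invariant, hence constant on $\mathbb S$.

If $x$ lies in an irreducible $H$-submodule $V$ with orthogonal projection $\pi_V$, then $E(x)=\pi_V/\dim V$. So all irreducible submodules have the same dimension $m$, and the constant is $1/m$.

For arbitrary $x\in\mathbb S$, choose an irreducible $V$ in the top eigenspace of $E(x)$. Then

$$1/m=\operatorname{tr}E(x)^2\le\|E(x)\|=\operatorname{tr}(\pi_VE(x))/m=|\pi_Vx|^2/m,$$

so $x\in V$. Thus every $x\ne0$ lies in an irreducible submodule $V_x$.

Suppose that $H$ is reducible. Let $a$ belong to the span of $H$, with $ax=0$ for some $x\ne0$. For $y\notin V_x$ we have $V_y\ne V_{x+y}$, and therefore

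$$ay=a(x+y)\in V_y\cap V_{x+y}=\{0\}.$$

Since $V_x$ is a proper subspace, $a=0$. The span of $H$ is thus a real division algebra, and has dimension at most $4$ by Frobenius' theorem. □

**Lemma 4.2.** *Let $G$ be $4s$-homogeneous. Suppose that conjugation by $G$ permutes $M\ge1$ non-zero linear spaces of symmetric matrices with trace zero, each of dimension at most $8$. Then $M\ge c_sd^s$.*

**Proof.** Let $\pi_1,\dots,\pi_M$ be the orthogonal projections onto these spaces. The polynomial $P(x)=\sum_i|\pi_i(xx^T)|^{2s}$ is invariant, hence constant on $\mathbb S$.

Let $B$ belong to one of the spaces, with $|B|=1$. It has an eigenvalue of modulus at least $d^{-1/2}$, so $P\ge d^{-s}$ at a corresponding unit eigenvector. On the other hand $\mathbb E(\xi^TB\xi)^2=2$, and (4.1) gives

$$\int(x^TBx)^{2s}\,d\sigma(x)=\mathbb E(\xi^TB\xi)^{2s}/\mathbb E|\xi|^{4s}\le C_sd^{-2s}.$$

Expanding each projection in an orthonormal basis, we get $d^{-s}\le\int P\,d\sigma\le C_sMd^{-2s}$. □

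**Lemma 4.3.** *There is an absolute integer $b$ with the following property. If a non-abelian finite simple group $L$ has a faithful complex representation of degree $n$, then some $y\in L\setminus\{1\}$ has at most $n^b$ images under $\operatorname{Aut}(L)$.*

**Proof.** Since $n\ge2$, finitely many groups can be ignored. By the classification, $L$ is then alternating or of Lie type. For the alternating group on $m\ge7$ letters, $n\ge m-1$, and we take a $3$-cycle.

Let $L$ be of Lie type, with untwisted rank $k$ and field parameter $q$. The bounds of Landazuri and Seitz [15] imply $n\ge q^{ck}$. If $k\le8$, then $|L|\le q^C$, and any $y\ne1$ will do.

If $k>8$, then $L$ is classical. Its natural module has dimension $m$, $10\le m\le2k+1$, over a field with at most $q^2$ elements. Every automorphism is induced by a semilinear map, possibly combined with inverse transposition [14, Chapter 2]. Automorphisms therefore preserve the set of elements represented by matrices $a$ with $\operatorname{rank}(a-I)\le2$. This set contains the long root elements and has at most $q^{8m}\le n^C$ members. □

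Let $G^0$ be the identity component of $G$. The next two lemmas treat the two possibilities which Lemma 4.1 leaves for it.

**Lemma 4.4.** *Let $s\ge6b+7$. If $G$ is $4s$-homogeneous and $G^0$ is small, then $d\le C_s$.*

**Proof.** Assume $d>8$. Since $G/G^0$ is finite, there is a maximal small normal subgroup $K\supset G^0$. It is proper, because $G$ is irreducible. Let $H/K$ be a minimal normal subgroup of $G/K$. By Lemma 4.1, $H$ is irreducible.

Let $\mathcal A$ be the algebra of real matrices commuting with $K$. The group $G/K$ acts on $\mathcal A$ by conjugation. By the double commutant theorem, the elements of $G$ acting trivially lie in the span of $K$. They form a small normal subgroup, which equals $K$ by maximality. Hence the action of $G/K$ is faithful.

For a matrix $a$, write $a^\circ=\frac12(a+a^T)-d^{-1}(\operatorname{tr}a)I$. This operation commutes with conjugation by $G$.

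(i) *Case $H/K$ abelian.* Decompose $\mathcal A\otimes\mathbb C$ into the eigenspaces $\mathcal A_\chi$ of the characters $\chi$ of $H/K$. The elements of $\mathcal A_\chi$ intertwine the $H$-modules $\mathbb C^d\otimes\chi$ and $\mathbb C^d$. Each of these has at most two irreducible complex summands, so $\dim\mathcal A_\chi\le4$.

The real spaces $\mathcal A\cap(\mathcal A_\chi+\mathcal A_{\bar\chi})$ have dimension at most $8$, span $\mathcal A$, and are permuted by $G$. At most $d^2$ of them are non-zero. Their images under $a\mapsto a^\circ$ do not all vanish, since $K$ is reducible and so $\mathcal A$ contains a non-trivial orthogonal projection. Lemma 4.2 gives $c_sd^s\le d^2$.

(ii) *Case $H/K\cong L^r$ with $L$ non-abelian simple.* This group has a faithful representation of degree at most $d^2$. It contains an elementary abelian subgroup of rank $r$, which can be diagonalized, so $r\le d^2$. By Lemma 4.3, some element $(y,1,\dots,1)\ne1$ has at most $d^{2b+2}$ conjugates in $G/K$. By minimality they generate $H/K$.

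Let $\mathcal C\subset H$ be the union of these cosets, their inverses and $K$. For each coset $\gamma K\subset\mathcal C\mathcal C\mathcal C$, consider the space $\{a^\circ:a\in\operatorname{span}(\gamma K)\}$. These spaces have dimension at most $4$, are permuted by $G$, and number at most $27d^{6b+6}$. If one of them is non-zero, Lemma 4.2 bounds $d$.

Suppose that all of them vanish. The span $\mathcal E$ of $\mathcal C$ contains $I$ and is closed under transposition. Every product of at most three elements of $\mathcal E$ has a scalar symmetric part. Hence $\mathcal E=\mathbb RI\oplus\mathcal J$, where $\mathcal J$ consists of skew-symmetric matrices with scalar squares. Consequently $\mathcal J$ has a basis of anticommuting matrices $J_1,\dots,J_m$ with $J_i^2=-I$.

If $m\ge4$, then $J_1J_2J_3$ is symmetric, hence a non-zero scalar, and yet it anticommutes with $J_4$. So $m\le3$, and $\mathcal E$ generates an algebra of dimension at most $8$. This algebra contains the irreducible group $H$, which contradicts $d>8$. □

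**Lemma 4.5.** *Let $s\ge10^5$. If $G$ is $4s$-homogeneous and $G^0$ is irreducible, then $G$ is transitive or $d\le C_s$.*

**Proof.** For a unit vector $v\in\mathbb C^d$, let $D(v)$ be the dimension of the span of $\{(\gamma v)^{\otimes s}:\gamma\in G\}$. The average of the orthogonal projections onto these tensors has trace $1$ and rank $D(v)$. Its squared Euclidean norm is therefore

$$\int_G|\langle\gamma v,v\rangle|^{2s}\,d\gamma\ge1/D(v).$$

For real unit vectors $x,y$, (4.2) gives $\int_G\langle\gamma x,y\rangle^{2s}d\gamma\le(2s-1)!!\,d^{-s}\le(s/d)^s$. Splitting $v$ into real and imaginary parts and using Minkowski's inequality, we obtain

$$D(v)\ge(d/(4s))^s.\tag{4.3}$$

Fix a maximal torus of $G^0$ and a system of positive roots. As a $G^0$-module, $\mathbb C^d$ is $V$ or $V\oplus\bar V$, with $V$ irreducible over $\mathbb C$. Let $\lambda$ be the highest weight of $V$. It is non-zero on each simple factor of $G^0$. For a positive coroot $\alpha$ of height $\operatorname{ht}\alpha$, put $a_\alpha=\langle\lambda,\alpha\rangle/\operatorname{ht}\alpha$. By Weyl's formula, the irreducible module with highest weight $k\lambda$ has dimension $\prod_\alpha(1+ka_\alpha)$.

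Take for $v$ a highest weight vector. Every $\gamma\in G$ is a product $\gamma_0\gamma_1$, where $\gamma_0\in G^0$ and $\gamma_1$ preserves the torus and the positive roots. Then $\gamma_1v$ is a highest weight vector of a copy of $V$ or $\bar V$. All such vectors lie in a space of dimension at most $2$. So the tensors $(\gamma_1v)^{\otimes s}$ are spanned by at most $s+1$ of their number. Each generates a $G^0$-module of dimension $\prod_\alpha(1+sa_\alpha)$, whence

$$D(v)\le(s+1)\prod_\alpha(1+sa_\alpha).$$

Since $d\ge\prod_\alpha(1+a_\alpha)$, comparison with (4.3) yields

$$\sum_\alpha\Lambda(a_\alpha)\le\ln(8s),\qquad\text{where }\Lambda(a)=\ln(1+a)-s^{-1}\ln(1+sa).\tag{4.4}$$

The function $\Lambda$ increases strictly from $0$ to $\infty$. The terms of (4.4) belonging to simple coroots therefore bound, in terms of $s$, both the number of simple factors and the coordinates of $\lambda$ on them. Call a simple factor *large* if its rank exceeds $s$. If there is no large factor, it follows that $d\le C_s$. Assume from now on that there is one.

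A large factor is of classical type. For $5\le k\le s$, each of its simple coroots occurs in some positive coroot of height $k$. It occurs in at least two, unless its node corresponds to the natural representation or its dual. To see this, take sums of simple coroots over connected subdiagrams with $k$ nodes. This settles every case except the last node of $B_n$ and $C_n$. That node occurs in all coroots $e_i+e_j$, $i<j$, in the usual coordinates. Their heights are $2n-i-j+1$ and $2n-i-j+2$, respectively, and each height $k$ in our range occurs at least twice.

Suppose that there are two large factors, or that the restriction of $\lambda$ to a large factor is not the highest weight of the natural representation or its dual. Then $\sum_{\operatorname{ht}\alpha=k}\langle\lambda,\alpha\rangle\ge2$ for $5\le k\le s$. Using $\Lambda(a)\ge a-a^2/2-\sqrt{a/s}$, we find

$$\sum_\alpha\Lambda(a_\alpha)\ge\sum_{k=5}^s\min\{2\Lambda(1/k),\Lambda(2/k)\}\ge\sum_{k=5}^s\Big(\frac2k-\frac2{k^2}-\frac2{\sqrt{ks}}\Big)\ge2\ln\frac s5-5.$$

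For $s\ge10^5$ this contradicts (4.4).

So there is exactly one large factor, and under it $\mathbb C^d$ is a sum of natural representations and their duals. This factor is normal in $G$ and is not small. By Lemma 4.1 it is irreducible on $\mathbb R^d$. It is therefore $SO(d)$, $SU(d/2)$ or $Sp(d/4)$ in its standard action, and each of these is transitive. □

**Proof of Theorem 3.4.** Put $s=\max\{10^5,6b+7\}$. By Lemmas 4.1, 4.4 and 4.5, there is an absolute $d_1$ such that no non-transitive group in dimension $d>d_1$ is $4s$-homogeneous.

Let $3\le d\le d_1$. Greenwald's theorem ([11, Theorem 4.3]; see [10, Theorem 9]) provides $\vartheta_d>0$ such that, for every closed non-transitive $G$, some orbit $Gx\subset\mathbb S$ has angular distance at least $\vartheta_d$ from some $y\in\mathbb S$. If $G$ is $m$-homogeneous, apply (4.2) to $P(z)=((1+\langle z,y\rangle)/2)^m$. This gives

$$\cos^{2m}(\vartheta_d/2)\ge\sigma\{z:\angle(z,y)\le\vartheta_d/2\}\,\cos^{2m}(\vartheta_d/4),$$

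which bounds $m$ in terms of $d$. Only finitely many $d$ are involved, so the theorem follows. □

We turn to the lower bounds. Write $\bar x=x/|x|$ and $\xi_\theta=\xi\cos\theta+\xi'\sin\theta$. For $\theta,\delta\in(0,1]$, a measurable $G$-invariant function $F:\mathbb S\to[-1,1]$ is called an *$(\ell,\theta,\delta)$-witness* if

$$\inf_{P\in\mathcal P_\ell}\|F-P\|_1\ge2\delta\qquad\text{and}\qquad\mathbb E|F(\bar\xi)-F(\bar\xi_\theta)|\le\delta.\tag{4.5}$$

**Lemma 4.6.** *Let $\ell\ge2$, and suppose that an $(\ell,\theta,\delta)$-witness exists. If $0<\varepsilon\le\delta\theta^p/(24\sqrt{p!})$, then*

$$\operatorname{cost}(\varepsilon,\mathcal M_p(G))\ge\frac{\delta^2}{27\varepsilon^2}\binom{\ell+d-2}{\ell}.$$

*This remains true if the mean is known to be $0$ and the covariance matrix to be $I$.*

**Proof.** By the Hahn–Banach theorem, there is a Borel function $w:\mathbb S\to[-1,1]$ which is orthogonal to $\mathcal P_\ell$ and satisfies $\int wF\,d\sigma\ge2\delta$. Averaging over $G$, we may take $w$ invariant. Put $W(x)=w(\bar x)$ and

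$$\psi(x)=\mathbb EW(x\cos\theta+\xi'\sin\theta).$$

The function $\psi$ is smooth and $G$-invariant. Gaussian integration by parts gives

$$\nabla^k\psi(x)=\cot^k\theta\;\mathbb E\big[W(x\cos\theta+\xi'\sin\theta)\,\mathrm{He}_k(\xi')\big],$$

where $\mathrm{He}_k$ is the $k$th Hermite tensor. For a symmetric tensor $T$ we have $\mathbb E\langle T,\mathrm{He}_k(\xi')\rangle^2=k!\,|T|^2$. Hence $|\nabla^k\psi|\le\sqrt{k!}\,\theta^{-k}$.

In $L^2(\varphi)$, the function $W$ is orthogonal to all polynomials of degree at most $\ell$. The operator taking $W$ to $\psi$ is self-adjoint and preserves this space of polynomials, so $\psi$ is orthogonal to it as well. With $\eta=3\varepsilon/\delta$, it follows that $g=\varphi(1+\eta\psi)$ satisfies $\mathscr S(p)$. Thus $\varphi$ and all $g_Q(x)=g(Qx)$, $Q\in O(d)$, belong to $\mathcal M_p(G)$. By (4.5),

$$\|g_Q-\varphi\|_1\ge\eta\,\mathbb E\psi(\xi)F(\bar\xi)=\eta\,\mathbb Ew(\bar\xi_\theta)F(\bar\xi)\ge\eta\delta=3\varepsilon.\tag{4.6}$$

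For a query $h$, put $\tilde h(u)=\mathbb E(h(\xi)\mid\bar\xi_\theta=u)$. Then $|\tilde h|\le1$ and

$$\int h\,(g_Q-\varphi)\,dx=\eta\int\tilde h(u)\,w(Qu)\,d\sigma(u).$$

Let $Q$ be uniform on $O(d)$, and let $\tilde h_j,w_j$ be the components in $\mathcal H_j$. Schur's orthogonality relations give

$$\mathbb E\Big(\int h\,(g_Q-\varphi)\,dx\Big)^2=\eta^2\sum_{j>\ell}\frac{\|\tilde h_j\|_2^2\,\|w_j\|_2^2}{\dim\mathcal H_j}\le\frac{\eta^2}{B},\qquad B=\binom{\ell+d-2}{\ell}.$$

Answer each query $h$ by $\int h\varphi$ whenever this is admissible, and by its true expectation otherwise. Fix the auxiliary randomness of the estimator. Its queries under $\varphi$ do not depend on $Q$. By Chebyshev's inequality, the runs under $\varphi$ and under $g_Q$ differ with probability at most $N\eta^2/(\tau^2B)$.

When the runs coincide, (4.6) shows that they cannot both have error at most $\varepsilon$. By (2.1), both have error at most $\varepsilon$ with probability at least $1/3$, taken over $Q$ and the auxiliary randomness. Hence $N/\tau^2\ge B/(3\eta^2)$. □

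Two further facts are needed to construct witnesses. First, (4.1) and polar coordinates give $\|q\|_4^4\le9^j\|q\|_2^4$ for $q\in\mathcal H_j$. By Hölder's inequality,

$$\|q\|_1\ge3^{-j}\|q\|_2\quad(q\in\mathcal H_j),\qquad\|P\|_2\le C_\ell\|P\|_1\quad(P\in\mathcal P_\ell).\tag{4.7}$$

Second, a trigonometric polynomial $T$ of degree at most $\ell$ satisfies Bernstein's inequality $\|T'\|_k\le\ell\|T\|_k$ for $1\le k\le\infty$ [24, Chapter X]. Let $(U,U_\vartheta)$ be a uniformly distributed pair of points of $\mathbb S$ at angle $\vartheta$. Restriction to a random great circle shows that

$$\big(\mathbb E|P(U)-P(U_\vartheta)|^k\big)^{1/k}\le\ell\vartheta\,\|P\|_k\qquad(P\in\mathcal P_\ell,\ k=1,2).\tag{4.8}$$

**Lemma 4.7.** *There are absolute constants $c,\delta>0$ such that every non-transitive $G$ has an $(\ell,c/\ell,\delta)$-witness for every $\ell\ge2$.*

**Proof.** Let $q$ be the invariant of Theorem 3.4, with $\|q\|_2=1$, and put $\kappa=3^{-t_0}$. Since $q$ has mean zero, (4.7) gives $\mathbb E|q(U)-q(U')|\ge\kappa$ for independent uniform points $U,U'$. So the same inequality holds for a uniform pair at some fixed angle.

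Divide the connecting arc into $J$ equal parts. By the triangle inequality and (4.8), there is $\vartheta\le\pi/J$ such that $Y=J(q(U)-q(U_\vartheta))$ satisfies

$$\mathbb E|Y|\ge\kappa,\qquad\mathbb EY^2\le(\pi t_0)^2.$$

Put $a=\kappa/(\pi t_0)^2$ and $\delta=a\kappa/32$. From $|e^{iy}-1|\ge|y|-y^2/2$ we get $\mathbb E|e^{iaY}-1|\ge16\delta$. Therefore one of the functions $F=\cos(aJq)$ and $F=\sin(aJq)$ satisfies

$$\mathbb E|F(U)-F(U_\vartheta)|\ge8\delta.$$

Choose $J=\lceil2\ell/\delta\rceil$. If $\|F-P\|_1<2\delta$ for some $P\in\mathcal P_\ell$, then $\|P\|_1\le2$. Now (4.8) gives $8\delta\le4\delta+2\pi\ell/J$, which is false. This proves the first part of (4.5).

The angle between $\xi$ and $\xi_\theta$ has expectation $\theta$, as one sees by computing in two ways the probability that a random hyperplane through $0$ separates them. Given this angle, $(\bar\xi,\bar\xi_\theta)$ is a uniform pair. By (4.8),

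$$\mathbb E|F(\bar\xi)-F(\bar\xi_\theta)|\le aJt_0\theta.$$

This is at most $\delta$ for $\theta=c/\ell$ with $c$ small enough. □

**Proof of Theorem 3.2.** Apply Lemma 4.6 to the witness of Lemma 4.7. □

For the sharp exponent in Theorem 3.1, the angle $c/\ell$ must be improved to $c/\sqrt\ell$. We first consider radial functions of a normal vector.

**Lemma 4.8.** *There are absolute constants $C_0\ge1$ and $\delta\in(0,1/3)$ with the following property. Let $r,\ell\ge1$ and $\omega=C_0\sqrt\ell$, and let $Y$ be standard normal in $\mathbb R^r$. Then*

$$\mathbb E\big|\cos(\omega|Y|)-P(Y)\big|\ge3\delta$$

*for every polynomial $P$ of degree at most $\ell$.*

**Proof.** Let $\nu$ be the density of $|Y|$. After averaging over $O(r)$, we have to bound

$$e=\int_0^\infty|\cos\omega y-P(y)|\,\nu(y)\,dy$$

from below, for an even univariate polynomial $P$ of degree at most $\ell$. We may assume $e\le1$, so that $\int_0^\infty|P|\nu\le2$.

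The mode of $\nu$ is $y_0=\sqrt{r-1}$. The second derivative of $\ln\nu$ is at most $-1$ everywhere, and at least $-5$ for $y\ge y_0/2$. Hence

$$\nu(y)\ge(2\pi)^{-1/2}e^{-5(y-y_0)^2/2}\qquad(y\ge y_0/2).\tag{4.9}$$

As is customary in weighted approximation, we replace the weight by a polynomial. Put $I_0=[y_0,y_0+1/4]$. We claim that there are an interval $I$ of length at least $\sqrt\ell$, whose middle half contains $I_0$, and a polynomial $W$ of degree at most $C\ell$, such that

$$|W(y)|\le C\nu(|y|)\ \text{ on }I,\qquad W\ge c\ \text{ on }I_0.$$

If $r>\ell$, take $I=[y_0-\sqrt\ell/2,\,y_0+\sqrt\ell/2]$ and $W(y)=(1-4(y-y_0)^2/\ell)^\ell$, and use (4.9). If $r\le\ell$, take $I=[-4\sqrt\ell,4\sqrt\ell]$. In the formula $\nu(y)=\mathrm{const}\cdot y^{r-1}e^{-y^2/2}$, replace the exponential by $\sum_{k<64\ell}(-y^2/2)^k/k!$ to define $W$. On $I$ the remainder is at most $e^{-64\ell}\le\frac12e^{-y^2/2}$. Together with (4.9) this proves the claim.

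Put $B=PW$. Since $P$ is even, $\int_I|B|\le C$. Write $I=[m-R,m+R]$ and apply Bernstein's inequality in $L^1$ to $B(m+R\cos\vartheta)\sin\vartheta$. Since $|\sin\vartheta|\ge\sqrt3/2$ over the middle half of $I$, we get

$$\int_{I_0}|B'|\le\frac{C\ell}{R}\int_I|B|\le C\sqrt\ell.$$

Let $\chi$ be the tent function of height $1$ on $I_0$. Integration by parts gives $|\int B\chi\cos\omega y\,dy|\le C\sqrt\ell/\omega$. For large $C_0$ we conclude that

$$c\le\int W\chi\cos^2\omega y\,dy\le Ce+C/C_0,$$

with $c$ and $C$ independent of $C_0$. A sufficiently large choice of $C_0$ proves the lemma. □

**Lemma 4.9.** *There are absolute constants $c,\delta>0$ with the following property. For every $\ell\ge2$ there is $d(\ell)$ such that every non-transitive $G$ in dimension $d\ge d(\ell)$ has an $(\ell,c/\sqrt\ell,\delta)$-witness.*

**Proof.** Take $\omega$ and $\delta$ from Lemma 4.8, and put $\theta=\delta/(2\omega\sqrt{t_0})$. Suppose that, for some fixed $\ell$, there is a sequence of non-transitive groups with $d\to\infty$ having no $(\ell,\theta,\delta)$-witness. All limits refer to this sequence or to subsequences.

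Let $r_k$ be the least dimension of a non-zero $G$-invariant subspace of $\mathcal H_k$. By Theorem 3.4, $\min_{1\le k\le t_0}r_k=1$. Passing to a subsequence, we find $1\le j\le t_0$ such that $r_j=r$ is constant, while $r_k\to\infty$ for $1\le k<j$. Let $q=(q_1,\dots,q_r)$ be an orthonormal basis of an invariant subspace of $\mathcal H_j$. Then $F=\cos(\omega|q|)$ is $G$-invariant. We shall reach a contradiction by examining (4.5) for $F$.

For $P\in\mathcal H_k$, put $P^*=P/(\mathbb E|\xi|^{2k})^{1/2}$. Then $\mathbb EP^*(\xi)^2=\|P\|_2^2$, and for fixed $k$,

$$\mathbb E(P^*(\xi)-P(\bar\xi))^2=o(1)\,\|P\|_2^2.\tag{4.10}$$

Moreover $\mathcal LP^*=-kP^*$, where $\mathcal L=\Delta-x\cdot\nabla$ is symmetric in $L^2(\varphi)$.

*Step 1: the gradients of $q^*$.* Write $q_a^*(x)=\langle T_a,x^{\otimes j}\rangle$, where $T_a$ is a symmetric traceless tensor and $j!\langle T_a,T_b\rangle=\delta_{ab}$. For $1\le k<j$, regard $T_a$ as a linear map $M_a$ from tensors of order $k$ to tensors of order $j-k$.

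The operator $\sum_aM_a^TM_a$ is positive semidefinite, commutes with $G$ and has trace at most $r$. Its range consists of symmetric traceless tensors, and these form a module isomorphic to $\mathcal H_k$. Each non-zero eigenvalue therefore has multiplicity at least $r_k$. It follows that $\|M_a\|^2\le r/r_k\to0$. Hence the contractions $M_aM_b^T$ tend to zero in Euclidean norm.

By the product formula for multiple Wiener integrals [18], the variance of $\langle\nabla q_a^*(\xi),\nabla q_b^*(\xi)\rangle$ is at most $C_j$ times the sum of the squared norms of these contractions over $1\le k<j$. Its mean is $j\delta_{ab}$. In view of (4.1),

$$\langle\nabla q_a^*,\nabla q_b^*\rangle-j\delta_{ab}\to0\quad\text{in }L^4(\varphi).\tag{4.11}$$

This is the condition for asymptotic normality in [19].

*Step 2: the second part of (4.5).* The derivative of $\xi_\theta$ with respect to $\theta$ is standard normal and independent of $\xi_\theta$. The squared gradient of $|q^*|$ is at most the largest eigenvalue of the matrix $(\langle\nabla q_a^*,\nabla q_b^*\rangle)$. Integrating along the path from $\xi$ to $\xi_\theta$ and using (4.10) and (4.11), we obtain

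$$\limsup\mathbb E|F(\bar\xi)-F(\bar\xi_\theta)|\le\omega\theta\sqrt j\le\delta/2.$$

*Step 3: the first part of (4.5).* Since $F$ is not a witness, for all large $d$ there is $P=\sum_{k\le\ell}P_k$, $P_k\in\mathcal H_k$, with $\|F-P\|_1<2\delta$. Put $P^*=\sum_kP_k^*$. By (4.7) and (4.1), every moment of $(q^*(\xi),P^*(\xi))$ is bounded. Along a subsequence this vector converges in distribution, together with all moments, to a limit $(Y,\Pi)$. By (4.10),

$$\mathbb E\big|\cos(\omega|Y|)-\Pi\big|\le2\delta.\tag{4.12}$$

Let $\mathrm{He}_\beta$ be a Hermite polynomial on $\mathbb R^r$ of total degree $|\beta|$. The chain rule and (4.11) give

$$\mathcal L(\mathrm{He}_\beta(q^*))=-j|\beta|\,\mathrm{He}_\beta(q^*)+o(1)\quad\text{in }L^2(\varphi).$$

Taking the inner product with $1$ shows that $\mathbb E\,\mathrm{He}_\beta(Y)=0$ for $\beta\ne0$. So $Y$ is standard normal. Taking the inner product with $P_k^*$ gives

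$$(j|\beta|-k)\,\mathbb E\,\mathrm{He}_\beta(q^*(\xi))P_k^*(\xi)\to0.$$

Hence $\mathbb E\,\mathrm{He}_\beta(Y)\Pi=0$ whenever $|\beta|>\ell$. Thus $\mathbb E(\Pi\mid Y)$ is a polynomial in $Y$ of degree at most $\ell$. By Jensen's inequality, (4.12) remains true with this polynomial in place of $\Pi$. This contradicts Lemma 4.8. □

It remains to prove the upper bounds. Let $Z$ have a density $g=\varphi(1+\psi)$ satisfying $\mathscr S(p)$, and let $\psi_k$ be the Hermite component of $\psi$ of degree $k$. Since

$$\mathbb E|\nabla^p\psi(\xi)|^2=\sum_{k\ge p}\frac{k!}{(k-p)!}\,\mathbb E\psi_k(\xi)^2,$$

we have

$$\Big\|\sum_{k>\ell}\psi_k\Big\|_{L^2(\varphi)}\le C_p\ell^{-p/2}\qquad(\ell\ge p).\tag{4.13}$$

The components $\psi_k$ inherit every orthogonal symmetry of $\psi$.

Further, if $|a|+\|B\|\le\eta\le1/2$, then the density $\tilde g$ of $Z+a+BZ$ satisfies

$$\|\tilde g-g\|_1\le Cd\eta.\tag{4.14}$$

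Indeed, for $0\le u\le1$ the derivative in $u$ of the density of $Z+u(a+BZ)$ has $L^1$-norm $\|\operatorname{div}(v_ug)\|_1$, where $v_u(z)=(I+uB)^{-1}(a+Bz)$. This norm is at most $Cd\eta$, because $|\nabla g(z)|\le2(1+|z|)\varphi(z)$.

**Lemma 4.10.** *Let $f\in\mathcal M_p(G)$ and $\ell\ge p$, and let $d\tau^{1/4}$ be smaller than a suitable absolute constant. Then the estimator (2.3) satisfies*

$$\|\hat f-f\|_1\le C_p\ell^{-p/2}+Cd\sqrt D\,\tau^{1/4}.$$

**Proof.** The covariance matrix is $\Sigma=AA^T$, and $\mathbb EX_i^4\le C$. By (2.2),

$$|\hat\mu-\mu|+\|\hat\Sigma-\Sigma\|\le Cd\sqrt\tau.$$

The density $g_1$ of $\Sigma^{-1/2}(X-\mu)$ is an orthogonal image of $g$. So it satisfies $\mathscr S(p)$, and it is radial if $G$ is transitive. By (4.14), the density $g_2$ of $\hat\Sigma^{-1/2}(X-\hat\mu)$ satisfies $\|g_2-g_1\|_1\le Cd^2\sqrt\tau$.

Since $\int e_k^2g_1\le2$, we get with $M=d^{-1}\tau^{-1/4}$ that

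$$\Big|\hat c_k-\int e_kg_1\Big|\le M(\tau+Cd^2\sqrt\tau)+2/M\le Cd\tau^{1/4}.$$

Finally,

$$\|\hat f-f\|_1=\|\hat g-g_2\|_1\le\|(\hat g-g_1)/\varphi\|_{L^2(\varphi)}+\|g_1-g_2\|_1,$$

and (4.13) completes the proof. □

**Proof of Theorem 3.1.** In Lemma 4.10 take $\ell=\lceil C_p\varepsilon^{-2/p}\rceil$ and $\tau=(c\varepsilon/(d\sqrt D))^4$. The error is then at most $\varepsilon$, and the cost is at most $C(d^2+D)d^8D^4\varepsilon^{-8}$. For transitive $G$ we have $D\le\ell+1\le C_p/\varepsilon$, which proves (a). For $G=\{I\}$ we have $D\le(d+1)^\ell$, which gives the last inequality in (b). The middle inequality holds because $\mathcal M_p(G)\subset\mathcal M_p$.

For the lower bound take $\ell=\lfloor c_p\varepsilon^{-2/p}\rfloor$, with $c_p$ so small that Lemma 4.6 applies to the witness of Lemma 4.9. Choose $\varepsilon_0$ such that $\ell\ge2$ and $\delta^2\ge27\varepsilon^2$ for $\varepsilon\le\varepsilon_0$. For $d\ge\max\{d(\ell),\ell^2\}$ and every non-transitive $G$, we obtain

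$$\operatorname{cost}(\varepsilon,\mathcal M_p(G))\ge\binom{\ell+d-2}{\ell}\ge(d/\ell)^\ell\ge d^{\ell/2}.\qquad\square$$

**Proof of Proposition 3.3.** By (4.13), each admissible $\psi$ lies within $c\varepsilon$, in $L^2(\varphi)$, of the unit ball of a fixed space of dimension $D_G(\ell)$. By (4.14), it suffices to specify $\mu$ and $A$ to accuracy $c\varepsilon/d$. Hence $\mathcal M_p(G)$ has an $\varepsilon/20$-net $\mathcal N$ of densities in $L^1$ with

$$\ln|\mathcal N|\le C(D_G(\ell)+d^2)\ln(d/\varepsilon).$$

Yatracos' minimum distance estimator over $\mathcal N$, based on $n$ observations, has expected $L^1$-error at most $3\varepsilon/20+C\sqrt{\ln(2|\mathcal N|)/n}$ [5, Chapters 6 and 7]. Markov's inequality gives (2.1). □
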